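# The Energy Cost of Uncoordinated Transmission on an Energy Harvesting Gaussian Multiple Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Up to $K$ energy harvesting users each send a packet over a Gaussian multiple access channel (GMAC). Packet sizes and energy arrivals are arbitrary. A user knows only its own packet and its own past arrivals, and receives no feedback. We compare such users with a centralized scheduler that knows the future, and allow them $a$ times its energy. We assume long packets, unlimited batteries, a common clock, and a destination that knows the packet sizes and arrivals. For every fixed $c>1$, the least $a$ that delivers all packets within $c$ times the optimal time is $(\gamma(c)+o(1))\ln K$. The function $\gamma$ is explicit and tends to $1/e$ as $c\downarrow1$. For every fixed $a\ge1$, the best competitive ratio is $\Theta(K^{1/\lfloor a\rfloor})$. For the average completion time, the ratio is $\Omega(\ln K)$ however large $a$ is, and an energy factor of order $\ln K$ is necessary and sufficient to attain this order. The lower bounds hold for all codes with vanishing error probability.

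## I. Introduction

A transmitter that lives on harvested energy must trade speed against efficiency without knowing what energy will arrive next. When many such transmitters share a channel, each faces a second uncertainty: it does not know how many others are present, or how much data and energy they hold.

Vaze [1] applied competitive analysis to the first uncertainty and showed that a lazy algorithm finishes within twice the optimal time. He obtained the same factor for two uncoordinated users of a GMAC. There, however, the offline benchmark is confined to the same decoupled rate $\frac12\log(1+2P)$ as the online users. The cost of having no coordination therefore cancels out of the ratio.

In this paper we measure that cost against the unrestricted offline optimum, for any number of users. A user that is alone should spend its energy quickly. A user in a crowd should spend it slowly, since the received powers add and the sum rate is only logarithmic. Energy spent at the wrong speed cannot be recovered. We ask how much larger the harvester must be to make up for this.

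In prior work, offline optima were found for a single link in [2] and for the GMAC in [3]. Ratio two was shown to be optimal in single-link models in [4], [5]. Ratio $2+\delta$ was obtained for acyclic networks in [6], with a central controller that sees all arrivals. The long-term capacity region under random arrivals is approximated in [8].

For an unknown number of users, the rateless codes of [9] match the best known performance for a known number. They fix the power per symbol, so the energy they use grows with the decoding time. The energy needed under random user activity is studied in [10], [11] for a blocklength fixed in advance. On collision channels, the time and energy costs of unknown contention are studied in [12], [13]. To our knowledge, the trade-off between energy and competitive ratio on the GMAC has not been determined before.

The following definitions are made precise in Section II.

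**Definition 1.** An algorithm is *uncoordinated online* if each user's signal depends only on its identity, its own packet, its own past energy arrivals and a shared random seed. It has *energy factor* $a\ge1$ if no user ever spends more than $a$ times what it has harvested. An *offline* algorithm knows all packet sizes and all arrivals in advance, and has energy factor one.

**Definition 2.** The *competitive ratio* of an algorithm is the supremum, over inputs with finite offline cost, of its cost divided by the optimal offline cost. It is *$c$-competitive* if this ratio is at most $c$.

Until Section VI, the cost is the time by which all packets are delivered. Let $r(a,K)$ be the infimum of the ratios of uncoordinated online algorithms with energy factor $a$. Let $a^\star(c,K)$ be the infimum of the energy factors of those that are $c$-competitive. In the model of Section II, we prove the following.

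- For every fixed $c>1$,
$$\lim_{K\to\infty}\frac{a^\star(c,K)}{\ln K}=\gamma(c):=\sup_{y>0}\frac{y}{(1+y/c)^c(1+c/y)^y-1}.$$
Moreover, $\gamma(c)\le1/e$ and $\gamma(c)\to1/e$ as $c\downarrow1$ (Theorems 1 and 3, Lemma 3).
- For every fixed $a\ge1$, $r(a,K)=\Theta(K^{1/\lfloor a\rfloor})$, with constants depending on $a$. Thus the exponent improves only when $a$ reaches an integer (Theorems 2 and 4).
- For the $\ell_p$ norm of the completion times, $1\le p<\infty$, the ratio is $\Omega(1+(\ln K)/p)$ for every finite $a$. An energy factor of order $\ln K$ is necessary and sufficient to attain this order. The case $p=1$ is the average completion time (Theorems 5 and 6).

The upper bounds hold for all packet sizes and arrival sequences. The lower bounds use only inputs in which all energy arrives at time zero.

Several ingredients are borrowed. Giving the online algorithm extra resources follows [14]. Charging a protocol separately for each scale of contention is familiar from radio network lower bounds [15], and activity decaying like $1/t$ underlies exponential backoff [16]. Theorem 4 uses the lazy step of [1], [6] and the concavity inequality behind the midpoint strategy of [7]. Theorem 6 uses geometric rounds as in [17] and layered lattice signals as in [18].

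## II. System Model

Logarithms are natural and $K\ge2$. An input $\sigma$ gives each user $i$ a packet size $B_i\ge0$ and a sequence of energy arrivals, finitely many in any bounded interval. Let $E_i(t)$ be the energy that reaches user $i$ in $[0,t]$. Batteries are unlimited. A user is *active* if $B_i>0$. Inactive users are silent, and at least one user is active. For numerical quantities a set subscript denotes a sum, so $B_S=\sum_{i\in S}B_i$.

There are $n$ channel uses per unit time, and we let $n\to\infty$ with $\sigma$ fixed. Use $h=0,1,\dots$ occupies the interval $[h/n,(h+1)/n)$ and has output
$$Y_h=\sum_iX_{i,h}+Z_h,$$
where the $Z_h$ are independent $\mathcal{CN}(0,1)$. The message $W_i$ is uniform on $\lceil e^{nB_i}\rceil$ values. The messages, the noise and the shared seed $U$ are independent, and $\sigma$ does not depend on them. The destination knows $\sigma$ and $U$. Energy factor $a$ means that, for all messages and seeds,
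$$\sum_{h\le nt}|X_{i,h}|^2\le a\,n\,E_i(t)\qquad\text{for all } i,t.\tag{1}$$

In an uncoordinated online algorithm, $X_{i,h}$ is a function of $n,K,i,B_i,W_i,U$ and the arrivals of user $i$ in $[0,h/n]$. In an offline algorithm it is a function of $n,\sigma,W_i,U$.

The *completion time* $C_i$ is the infimum of the times $t$ such that $W_i$ can be decoded from the first $\lfloor nt\rfloor$ outputs, written $Y^t$, with error probability tending to zero. Inactive users have $C_i=0$. The total transmission time is $\max_iC_i$, and $\mathcal T_O$ is its infimum over offline algorithms.

Two standard arguments connect this model to power schedules. Write $P_i^n(t)=\mathbb E|X_{i,\lfloor nt\rfloor}|^2$. By (1), $\int_0^tP_i^n\le aE_i(t)$.

**Lemma 1.** For any algorithm, any set $S$ of users and any $T$,
$$I\big((W_i)_{i\in S};Y^T\mid U,(W_i)_{i\notin S}\big)\le n\int_0^T\ln(1+P_S^n).$$
If $C_i<T$ for all $i\in S$, then $B_S\le\liminf_n\int_0^T\ln(1+P_S^n)$.

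*Proof:* Subtract the signals of the users outside $S$. Given $U$, the other signals are independent, so output $h$ has conditional variance at most $1+\sum_{i\in S}\mathbb E[|X_{i,h}|^2\mid U]$. The Gaussian entropy bound and Jensen's inequality give the first claim. Fano's inequality gives the second. ∎

For a nondecreasing function $F\ge0$, let $D_T(F)$ be the supremum of $\int_0^T\ln(1+P)$ over all $P\ge0$ with $\int_0^tP\le F(t)$ for $t\le T$. If an offline algorithm has $C_i<T$ for all $i\in S$, then Lemma 1 and concavity give
$$B_S\le D_T(E_S)\le T\ln\big(1+E_S(T)/T\big).\tag{2}$$

**Lemma 2.** Suppose each active user computes a power schedule $P_i$ causally from $B_i$ and its own arrivals. Suppose $P_i$ is piecewise continuous and locally bounded, and $\int_0^tP_i\le aE_i(t)$ for all $t$. Then there is an uncoordinated online algorithm with energy factor $a$ that has $\max_iC_i\le T$ whenever
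$$B_S<\int_0^T\ln(1+P_S)\quad\text{for every nonempty set } S \text{ of active users}.\tag{3}$$

*Proof:* Draw independent $\mathcal{CN}(0,1)$ codebooks from $U$. At use $h\ge1$, user $i$ scales its code symbol so that its variance is $1-n^{-1/4}$ times the average of $P_i$ over use $h-1$. It sends zero at use $0$, and stops if a symbol would violate (1).

On $[0,T]$, constraint (1) need only be checked just before each arrival and at $T$. At each such time, either nothing has been sent, or the expected slack is $\Omega(n^{3/4})$ and the standard deviation is $O(\sqrt n)$. So stopping has vanishing probability.

Let $\imath_S$ be the information density between the codewords of $S$ and $Y^T$, given the other codewords. The threshold bound for random codes [19] says that, for any $g>0$, the error probability is at most
$$\sum_{S\neq\emptyset}\Big(\Pr\Big[\imath_S\le\sum_{i\in S}\ln\lceil e^{nB_i}\rceil+g\Big]+e^{-g}\Big).$$
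Here $\imath_S$ has mean $n\int_0^T\ln(1+P_S)+o(n)$ and variance $O(n)$. Take $g=\sqrt n$ and apply Chebyshev's inequality. ∎

The function that governs our bounds is
$$\Phi_c(y)=\int_0^c\ln\Big(1+\frac yv\Big)dv=c\ln\Big(1+\frac yc\Big)+y\ln\Big(1+\frac cy\Big).$$
It is continuous and strictly increasing in both arguments. Since $\gamma(c)=\sup_y y/(e^{\Phi_c(y)}-1)$, for $\gamma>0$ we have
$$\gamma\ge\gamma(c)\iff\Phi_c(\gamma x)\ge\ln(1+x)\ \text{ for all } x>0.\tag{4}$$

**Lemma 3.** For $c\ge1$ we have $0<\gamma(c)\le1/e$, and $\gamma(c)\to1/e$ as $c\downarrow1$.

*Proof:* Positivity is immediate. The map $z\mapsto\ln(1+ye^z)$ is convex, and $\int_0^1\ln(1/v)\,dv=1$. Hence $\Phi_c(y)\ge\Phi_1(y)\ge\ln(1+ey)$, which gives $\gamma(c)\le1/e$. Also $e^{\Phi_1(y)}\le e(1+y)$, so $\liminf_{c\downarrow1}\gamma(c)\ge y/(e(1+y))$ for every $y$. Let $y\to\infty$. ∎

## III. Lower Bounds on the Competitive Ratio

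An uncoordinated user must use one schedule for every possible number $k$ of active users. The next lemma averages the resulting constraints over the scales of $k$.

**Lemma 4.** Let $N\ge1$ be an integer. Suppose that $P^n\ge0$, $\int_0^\infty P^n\le E$, and
$$\liminf_n\int_0^{ck}\ln(1+kP^n)\ge kB,\qquad k=1,\dots,N.\tag{5}$$
Then
$$\Phi_c\Big(\frac E{\ln(N+1)}\Big)\ge B\max\Big\{\frac12,\ 1-\frac1{\ln(N+1)}\Big\}.$$

*Proof:* For real $z\in[1,N+1)$, use (5) with $k=\lfloor z\rfloor$ and substitute $t=zv$. Uniformly in $z$,
$$\int_0^c\ln\big(1+zP^n(zv)\big)\,dv\ge\frac{\lfloor z\rfloor}{z}B-o(1).$$
Average over $z$ with density $1/(z\ln(N+1))$. For fixed $v$, the mean of $zP^n(zv)$ is
$$\frac1{\ln(N+1)}\int_1^{N+1}P^n(zv)\,dz\le\frac E{v\ln(N+1)}.$$
By Jensen's inequality, the mean of the left side is at most $\Phi_c(E/\ln(N+1))$. On the right, $\lfloor z\rfloor/z\ge\max\{1/2,1-1/z\}$, and the mean of $1/z$ is at most $1/\ln(N+1)$. ∎

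**Theorem 1.** If an uncoordinated online algorithm with energy factor $a$ is $c$-competitive, then for every $x>0$,
$$\Phi_c\Big(\frac{ax}{\ln(K+1)}\Big)\ge\Big(1-\frac1{\ln(K+1)}\Big)\ln(1+x).$$
Consequently, $\liminf_{K\to\infty}a^\star(c,K)/\ln K\ge\gamma(c)$ for every $c>1$.

*Proof:* By continuity in $c$, we may assume that the ratio is strictly below $c$. Activate a set $S$ of $k$ users. Give each a packet of size $B=\ln(1+x)$ and a single arrival of energy $x$ at time zero. Time sharing gives $\mathcal T_O\le k$. By Lemma 1,
$$kB\le\liminf_n\int_0^{ck}\ln(1+P_S^n).$$

The function $P_i^n$ is the same for every $S$ that contains $i$. Put $P^n=\frac1K\sum_iP_i^n$, so that $\int_0^\infty P^n\le ax$. The mean of $P_S^n$ over all sets of size $k$ is $kP^n$. By concavity, (5) holds with $N=K$, and Lemma 4 gives the inequality.

If $0<\gamma<\gamma(c)$, then (4) gives an $x$ with $\Phi_c(\gamma x)<\ln(1+x)$. For this $x$, the inequality forces $a>\gamma\ln(K+1)$ once $K$ is large. ∎

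**Theorem 2.** For every $a\ge1$ there is $\eta>0$ such that $r(a,K)\ge\eta\lfloor K^{1/\lfloor a\rfloor}\rfloor$ for all $K$.

*Proof:* Let $m=\lfloor a\rfloor$. Since $a<m+1$, we can choose $x>0$ so small that $B=\ln(1+x)>ax/(m+1)$. Then choose $\eta>0$ so small that
$$B':=B-\eta\ln(1+ax/\eta)>\frac{ax}{m+1}.$$
Let $z=\lfloor K^{1/m}\rfloor$, and suppose an algorithm has ratio below $c=\eta z$. As in Theorem 1, (5) holds for $k\le K$, with $\int_0^\infty P^n\le ax$.

By Jensen's inequality, $[0,\eta k]$ contributes at most $\eta k\ln(1+ax/\eta)$ to the integral in (5). On the remaining interval, use $\ln(1+kP^n)\le kP^n$. This gives
$$\liminf_n\int_{\eta k}^{\eta zk}P^n\ge B'.$$
For $k=1,z,\dots,z^m$ these intervals do not overlap. Hence $ax\ge(m+1)B'$, a contradiction. ∎

*Discussion:* At low SNR, a packet needs almost all of the harvested energy, and energy spent at one time scale is nearly useless at a much longer one. An energy factor $a$ therefore covers only $\lfloor a\rfloor$ widely separated scales.

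## IV. Upper Bounds on the Competitive Ratio

Lemma 4 suggests that power should decay like $1/t$. A feasible schedule must cut this profile off at both ends and must cope with late arrivals. The cutoffs have to work together across users whose packet sizes and energies are unrelated.

**Harmonic Online Algorithm:** The parameters are $\gamma\in(0,1]$ and $M\ge1$. Let $\Lambda=M^2Ke^{2/\gamma}$. An arrival of energy $\xi$ at an active user $i$ at time $s$ has *scale* $u=s+B_i$. It contributes the power
$$\begin{cases}M\xi/u,& s\le t\le Mu,\\ \gamma\xi/t,& Mu<t\le\Lambda u,\\ 0,&\text{otherwise}.\end{cases}$$
The schedule $P_i$ is the sum of these contributions.

Integrating one contribution shows that the energy factor is at most
$$\gamma\ln K+M^2+\ln M+2.\tag{6}$$

**Theorem 3.** For every $c>1$ and $\gamma\in(\gamma(c),1]$ there is $M=M(c,\gamma)$ such that the harmonic algorithm is $c$-competitive for every $K$. Together with Theorem 1 and (6), this gives $a^\star(c,K)/\ln K\to\gamma(c)$.

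*Proof:* We first fix constants that depend only on $c$ and $\gamma$. Choose $\theta\in(0,1)$ with $\gamma':=(1-\theta)\gamma>\gamma(c)$. Choose $\eta<c-1$ with $1/\eta$ a positive integer. Choose $x_1>0$, with $L_1=\ln(1+x_1)$, so large that
$$(c-1-\eta)L>c\ln\frac{c(2+L)}\gamma+\ln\frac1\eta\qquad\text{for all } L\ge L_1.\tag{7}$$

Next choose $\delta\in(0,\eta)$ such that
$$\int_\delta^c\ln(1+\gamma'x/v)\,dv>\ln(1+x)\qquad\text{for all } x\in(0,x_1].\tag{8}$$
To see that this is possible, take $\delta_0$ with $\gamma'\ln(c/\delta_0)>1$. Comparing derivatives at $x=0$ gives (8) on some interval $(0,x_0]$, for $\delta_0$ and hence for all smaller $\delta$. On $[x_0,x_1]$, the continuous function $\Phi_c(\gamma'x)-\ln(1+x)$ has a positive minimum by (4). The omitted part of the integral is at most $\Phi_\delta(\gamma'x_1)$, which tends to zero with $\delta$.

Finally choose $M\ge c/\delta$ so large that
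$$(c-1)\ln\Big(1+\frac{M\theta x}{2+L_1}\Big)\ge x\qquad\text{for all } x\in[0,x_1].\tag{9}$$
By concavity it suffices to arrange this at $x=x_1$.

Now fix an input, a time $T>\mathcal T_O$, and a nonempty set $S$ of active users. By Lemma 2, it suffices to prove
$$\int_0^{cT}\ln(1+P_S)>B_S.\tag{10}$$
We discard all arrivals after $T$, which only lowers $P_S$. Call an arrival *expired* if $\Lambda u<cT$, and *live* otherwise. We use the expired arrivals on $[0,\delta T]$ and the live ones on $[\delta T,cT]$.

*Expired arrivals.* Let $G_i$ be the total energy of the expired arrivals of user $i$. An expired arrival satisfies
$$MKe^{2/\gamma}u<cT/M\le\delta T.\tag{11}$$
During $(MKu,\,MKe^{2/\gamma}u]$ it spends energy $2\xi$, at power at most $\xi/(KB_i)$. Add these pieces for user $i$, and if $G_i>B_i$ scale them down by $B_i/G_i$. The result is a schedule below $P_i$, supported in $[0,\delta T]$, with energy $2\min\{G_i,B_i\}$ and power at most $1/K$.

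The sum of these schedules over $S$ is at most one, and $\ln(1+z)\ge z\ln2$ on $[0,1]$. Hence
$$\int_0^{\delta T}\ln(1+P_S)\ge2\ln2\sum_{i\in S}\min\{G_i,B_i\}.\tag{12}$$
Let $S'=\{i\in S:G_i<B_i\}$. If $S'$ is empty, (10) follows because $2\ln2>1$. So assume that it is not.

*Live arrivals.* Let $F(t)$ be the live energy that reaches $S'$ by time $t$. Take any schedule that is feasible for $E_{S'}$, and delete the first $G_{S'}$ units of energy that it spends. What remains is feasible for $F$. Since $\ln(1+P)\le P$, the deletion loses at most $G_{S'}$. With (2), this gives
$$0<B_{S'}-G_{S'}\le D_T(F).\tag{13}$$
By (12) and (13), it remains to prove
$$\mathcal I:=\frac1T\int_{\delta T}^{cT}\ln(1+P_{S'})>\frac{D_T(F)}T.\tag{14}$$

Put $f(v)=F(vT)/T$, $x=f(1)>0$ and $L=\ln(1+x)$. Then $f(v)=x$ for $v\ge1$, and $D_T(F)\le TL$.

We first bound the scales. If $i\in S'$ has an expired arrival, then $G_i<B_i\le T/K$ by (11). Thus $G_{S'}\le T$, and (13) gives $B_{S'}\le(1+L)T$. Every arrival at a user of $S'$ therefore has $u\le(2+L)T$.

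Call a live arrival at $S'$ *old* if $u\le\delta T$, and *new* otherwise. For $t\in[\delta T,cT]$:

- An old arrival has $s\le u\le t\le\Lambda u$, so it contributes at least $\gamma\xi/t$.
- A new arrival has $t\le M\delta T<Mu$. Once it has arrived, it contributes $M\xi/u\ge M\xi/((2+L)T)$.

*Case 1: $x\le x_1$, and the old energy is at least $(1-\theta)xT$.* The old arrivals and (8) give $\mathcal I>L$.

*Case 2: $x\le x_1$, and the new energy exceeds $\theta xT$.* The new arrivals on $[T,cT]$ and (9) give $\mathcal I\ge x>L$.

*Case 3: $x>x_1$.* Let $\beta=\gamma/(c(2+L))<1$. The two power bounds give $P_{S'}(vT)\ge\beta f(v)$ for $v\in[\delta,c]$. Using $\ln(1+\beta f)\ge\ln(1+f)-\ln(1/\beta)$ on $[\eta,c]$, we get
$$\mathcal I\ge\int_\eta^{1+\eta}\ln(1+f)+(c-1-\eta)L-c\ln\frac1\beta.$$
Divide $[0,T]$ into $1/\eta$ equal blocks. A schedule feasible for $F$ spends at most $Tf(j\eta)$ in block $j$. By concavity, and since $f$ is nondecreasing,
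$$\frac{D_T(F)}T\le\sum_{j=1}^{1/\eta}\eta\ln\Big(1+\frac{f(j\eta)}\eta\Big)\le\int_\eta^{1+\eta}\ln(1+f)+\ln\frac1\eta.$$
Now (7) gives (14).

Thus (14), and hence (10), holds in every case. Letting $T\downarrow\mathcal T_O$ completes the proof. ∎

**Remark 1.** The harmonic schedule is linear in the arriving energies. If user $i$ has a fixed power gain $g_i>0$, its received power is exactly the harmonic schedule for the arrivals $g_iE_i$. Theorem 3's competitive guarantee therefore also holds with fixed gains that only the destination and the offline algorithm know.

For a fixed energy factor we use a different algorithm, which runs the lazy step at several scales.

**Repeated Lazy Algorithm:** Let $m=\lfloor a\rfloor$ and $\rho=(3K)^{1/m}$. An active user $i$ waits for the first time $\tau_i>0$ at which
$$\tau_i\ln\big(1+E_i(\tau_i)/\tau_i\big)\ge B_i.$$
For $j=1,\dots,m$, it sets $t_{ij}=\rho^j\tau_i$ and adds a burst of power $E_i(t_{ij})/t_{ij}$ on $[t_{ij},2t_{ij})$.

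Each burst spends the energy harvested up to its start, so the energy factor is at most $m\le a$.

**Theorem 4.** For every $a\ge1$, the repeated lazy algorithm is $4(3K)^{1/\lfloor a\rfloor}$-competitive. Together with Theorem 2, this gives $r(a,K)=\Theta(K^{1/\lfloor a\rfloor})$ for fixed $a$.

*Proof:* Let $T>\mathcal T_O$. Applying (2) at a time between $\mathcal T_O$ and $T$ gives $B_S<T\ln(1+E_S(T)/T)$ for every nonempty set $S$ of active users. In particular, $\tau_i\le T$.

Fix $S$, and let $S_1=\{i\in S:3K\tau_i<2T\}$ and $S_2=S\setminus S_1$. We define schedules $Q_i\le P_i$ by keeping one burst of each user.

- For $i\in S_1$, keep the last burst and lower its power to $E_i(\tau_i)/(3K\tau_i)$. It ends before $4T$.
- For $i\in S_2$, keep the first burst with $t_{ij}\ge2T$ and lower its power to $E_i(T)/t_{ij}$. Since $\tau_i<2T$, we have $t_{ij}<2\rho T$, so it ends before $4\rho T$.

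By concavity,
$$\ln(1+P_S)\ge\frac1{2K}\sum_{i\in S_1}\ln(1+2KQ_i)+\frac12\ln(1+2Q_{S_2}).$$
Integrate over $[0,4\rho T]$. The term of a user $i\in S_1$ gives
$$\frac{3\tau_i}2\ln\Big(1+\frac{E_i(\tau_i)}{3\tau_i/2}\Big)>B_i.$$
If $S_2$ is nonempty, put $x=E_{S_2}(T)/T$. Then $2Q_{S_2}\le x$ and $\int Q_{S_2}=xT$. Since $\ln(1+z)\ge z\ln(1+x)/x$ on $[0,x]$, the last term gives at least $T\ln(1+x)>B_{S_2}$.

So (3) holds at time $4\rho T$. Apply Lemma 2 and let $T\downarrow\mathcal T_O$. ∎

*Discussion:* Theorem 1 uses identical users whose energy is all present at the start. Theorem 3 matches its constant for arbitrary users and arrivals. To leading order, the whole energy cost thus comes from not knowing how many users are active.

## V. Examples

Suppose that $k$ users are active, each with a packet of size $\ln2$ and one unit of energy at time zero. By (2) and time sharing, $\mathcal T_O=k$.

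If each user behaves as though it were alone, it sends power one on $[0,1]$. The channel then carries at most $\ln(1+k)$, which is less than the required $k\ln2$ for every $k\ge2$. If each user assumes the decoupled rate $\frac1K\ln(1+KP)$, it plans to send power $1/K$ for time $K$, even when $k=1$.

The ideal harmonic profile $1/(et)$ supplies
$$\int_0^k\ln\Big(1+\frac k{et}\Big)dt=k\,\Phi_1(1/e)\ge k\ln2$$
by time $k$, for all $k$ at once. Between times $1$ and $K$ it uses energy $(\ln K)/e$. The flat first phase of the harmonic algorithm removes its divergence at zero.

Allowing more time saves energy only slowly. Numerical maximization gives $\gamma(1.1)\approx0.31$, $\gamma(2)\approx0.21$ and $\gamma(4)\approx0.17$. For small energy factors the dependence is abrupt: the best ratio has order $K$ at $a=1.99$ and order $\sqrt K$ at $a=2$.

## VI. Average Completion Time

In this section the cost is $(\sum_iC_i^p)^{1/p}$, where $1\le p<\infty$. Short packets must now be decoded while longer ones are still interfering. We show that extra energy cannot make up for this.

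**Theorem 5.** Let an uncoordinated online algorithm with finite energy factor $a$ have competitive ratio $r_A$ for the $\ell_p$ cost.

1. $r_A\ge c_0(1+(\ln K)/p)$, where $c_0>0$ is an absolute constant.
2. If $r_A\le C(1+(\ln K)/p)$, then $a\ge\varepsilon(C)\ln K$, where $\varepsilon(C)>0$ depends only on $C$.

*Proof:* Let $r>r_A$, and put
$$b=\lceil2^{p+1}\rceil,\qquad N=\lfloor\sqrt K\rfloor,\qquad J=\max\{1,\lfloor\log_bN\rfloor\}.$$
Since $\ln b\le3p\ln2$, the number $J$ is at least an absolute constant times $1+(\ln K)/p$.

Take disjoint groups $\mathcal G_0,\dots,\mathcal G_{J-1}$ with $|\mathcal G_j|=Nb^j$. They contain at most $N^2\le K$ users. When active, a user of $\mathcal G_j$ has packet size $b^{-j}\ln(1+x)$ and a single arrival of energy $b^{-j}x$ at time zero.

Fix $k\le N$ and sets $S_j\subseteq\mathcal G_j$ of size $kb^j$. Let $\sigma_j$ be the input whose active set is $S_0\cup\dots\cup S_j$. On $\sigma_j$, an offline algorithm can serve $S_j,S_{j-1},\dots,S_0$ in this order by time sharing, taking time arbitrarily close to $k$ for each. Since $d+1\le2^d$, the optimal value of $\sum_iC_i^p$ is at most
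$$\sum_{d=0}^jkb^{j-d}\big((d+1)k\big)^p\le k^p|S_j|\sum_{d\ge0}(2^p/b)^d\le2k^p|S_j|.$$
By Markov's inequality, the online algorithm on $\sigma_j$ has $C_i<4rk$ for at least half of $S_j$.

Now run the algorithm on $\sigma_{J-1}$, and write $\mathbf W_j$ for the messages of $S_j$. Given $U$ and $\mathbf W_{j+1},\dots,\mathbf W_{J-1}$, the signals of those groups can be subtracted. Because the users are uncoordinated, what remains is exactly the output on $\sigma_j$. Fano's inequality gives
$$I(\mathbf W_j;Y^{4rk}\mid U,\mathbf W_{j+1},\dots,\mathbf W_{J-1})\ge\tfrac12nk\ln(1+x)-o(n).$$
Sum over $j$, and use the chain rule and Lemma 1 with $S=\bigcup_jS_j$:
$$\tfrac12Jk\ln(1+x)\le\liminf_n\int_0^{4rk}\ln(1+P_S^n).$$

Let $P^n=\frac1N\sum_iP_i^n$, where the sum runs over all the groups and $P_i^n$ is the expected power of user $i$ when active. Then $\int_0^\infty P^n\le aJx$. If the sets $S_j$ are chosen uniformly, the mean of $P_S^n$ is $kP^n$. By concavity, (5) holds with $c=4r$ and $B=\frac J2\ln(1+x)$. Lemma 4 and the identity $\Phi_{Jc}(Jy)=J\Phi_c(y)$ give
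$$\Phi_{4r/J}\Big(\frac{ax}{\ln(N+1)}\Big)\ge\frac14\ln(1+x)\qquad\text{for all } x>0.\tag{15}$$

As $y\to\infty$, $\Phi_c(y)\sim c\ln y$. So (15) gives $r\ge J/16$, which proves the first claim.

For the second, take $r=2r_A$ and $x=1$. Then $4r/J$ is at most a constant $C'$ that depends only on $C$. Since $\Phi_{C'}(y)\to0$ as $y\to0$, (15) bounds $a/\ln(N+1)$ away from zero. Finally, $\ln(N+1)\ge\frac12\ln K$. ∎

The matching algorithm separates users in two ways. Transmissions of different lengths use different time slots. Signals of different strengths use different digits of the received symbol.

**Layered Backoff Algorithm:** Put
$$b=2^p,\quad J=\lceil\log_bK\rceil+1,\quad\nu=32000,$$
and for integers $\ell\ge0$ put
$$R_\ell=4^{\ell+1},\quad q_\ell=2^{4^\ell},\quad\Delta_\ell=8q_\ell.$$
For each $T\in\{2^z:z\in\mathbb Z\}$, *round $T$* occupies $[\nu JT,2\nu JT)$. It is divided into slots $0,\dots,J-1$ of length $\nu T$. An active user $i$ acts in round $T$ as follows.

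1. It is *ready* if $T\ln(1+E_i(T)/T)\ge B_i$. If it is not ready, it stays silent.
2. Its *level* is the largest $\ell\ge0$ with $B_i(e^{R_\ell}-1)/R_\ell\le E_i(T)$, or $0$ if there is none. Its *length* is $d_i=B_i/R_\ell$, and its *weight* is $w_i=d_i/(4T)$.
3. If $w_i\le1/K$, it uses the last slot and then stops for good. Otherwise it uses slot $\lfloor\log_b(1/w_i)\rfloor$.
4. It transmits in each channel use of its slot independently with probability $w_i/400$, at most $21nd_i$ times. Its symbols come from a fresh uniform random codebook over $\Delta_\ell\{0,\dots,q_\ell-1\}$. All random choices are drawn from $U$, independently across users.

**Theorem 6.** For every $1\le p<\infty$, the layered backoff algorithm has energy factor $O(\ln K)$ and is $O(1+(\ln K)/p)$-competitive for the $\ell_p$ cost. The implied constants are absolute.

*Proof:* A ready user of level $\ell$ satisfies
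$$d_ie^{R_\ell}\le14E_i(T),\qquad E_i(T)<Tw_ie^{4R_\ell},\qquad w_i<1.\tag{16}$$
The first inequality follows from the test in step 2 if some level passes it. Otherwise it follows from $B_i\le E_i(T)$ and $e^4/4<14$. The second holds because level $\ell+1$ fails the test. For the third, readiness says that the rate $B_i/T$ passes the same test. Since $(e^R-1)/R$ is increasing, $B_i/T<4R_\ell$. In particular, a user with $w_i>1/K$ selects one of the slots $0,\dots,J-2$.

*Energy.* A user's level never decreases, so its weight at least halves in each round. It therefore transmits in at most $\lceil\log_2K\rceil+1$ rounds. Each symbol has energy at most $64q_\ell^4\le64e^{R_\ell}$. By (16), round $T$ uses at most $21\cdot64\cdot14\,nE_i(T)$, and this round starts after time $T$. So the energy factor is $O(\ln K)$.

*Decoding.* Fix a round and a slot. The users of level $\ell$ in this slot form a *class*, whose total weight we call $\lambda_\ell$. Call the class *good* if
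$$\lambda_\ell\le4\qquad\text{and}\qquad\sum_{\ell'<\ell}\lambda_{\ell'}\le4^{\ell+1}.$$
We claim that every user $i$ of a good class can be decoded from this slot.

Each user $i$ transmits $(20+o(1))nd_i$ times with probability tending to one, so we may ignore the caps in step 4. Whenever user $i$ transmits, the destination rounds $\operatorname{Re}Y_h/\Delta_\ell$ to the nearest integer and reduces it modulo $q_\ell$. The result is the user's own digit plus a noise $V$, modulo $q_\ell$. Averaged over the other users' random choices, these noises are i.i.d. and independent of user $i$'s message and codebook.

Symbols of higher levels are multiples of $q_\ell\Delta_\ell$ and have no effect. Thus $V\ne0$ requires one of three events.

- Another user of the class transmits. This has probability at most $4/400$.
- The symbols of lower levels sum to at least $\Delta_\ell/4$. This needs $\ell\ge1$, and each such symbol is at most $8q_{\ell-1}^2=\Delta_\ell q_\ell^{-1/2}\le\Delta_\ell4^{-\ell}$. By Markov's inequality, the probability is at most $16/400$.
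- $|\operatorname{Re}Z_h|\ge\Delta_\ell/4\ge4$. This has probability at most $1/32$.

Hence $\Pr[V\ne0]<0.1$, and $H(V)\le0.33+0.1\ln q_\ell\le\frac23\ln q_\ell$. With uniform digits, each transmission carries mutual information at least $\frac13\ln q_\ell\ge R_\ell/18$. Since $20d_iR_\ell/18>B_i$, the random coding theorem proves the claim.

The last slot has total weight at most one, so all its classes are good. Every user that has stopped is therefore decodable.

*Comparison with the offline algorithm.* Fix any offline algorithm, with completion times $C_i^O$. Call a user *late* if $C_i^O\ge T$. By (2), every active user that is not ready in round $T$ is late.

Let $S$ be the users of one class that are not late. By (2) and (16),
$$4R_\ell w_S=B_S/T\le\ln(1+w_Se^{4R_\ell})\le4R_\ell+w_S,$$
so $w_S<2$. Call the class *crowded* if $\lambda_\ell>4$. At least half the weight of a crowded class is then late.

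Consider a slot other than the last, and let $\mu$ be the total weight of its crowded classes. A class that is neither crowded nor good has $\ell\ge1$ and
$$4^{\ell+1}<\sum_{\ell'<\ell}\lambda_{\ell'}\le\mu+4\ell.$$
Since $4^\ell\ge2\ell$, this gives $\ell<\mu/4$. There are at most $\mu/4$ such classes, each of weight at most four.

So the classes that are not good have total weight at most $2\mu$, while the late users of the slot have weight at least $\mu/2$. Weights within the slot differ by a factor of at most $b$. Hence the number of its users outside good classes is at most $4b$ times the number of its late users.

Summing over slots, and including the users that are not ready,
$$\#\{i:C_i>2\nu JT\}\le4b\,\#\{i:C_i^O\ge T\}.$$
For $t>0$, choose the round with $t/(4\nu J)<T\le t/(2\nu J)$. Then
$$\#\{i:C_i>t\}\le4b\,\#\{i:C_i^O>t/(4\nu J)\}.$$
Integrating against $pt^{p-1}\,dt$ gives
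$$\sum_iC_i^p\le4b\,(4\nu J)^p\sum_i(C_i^O)^p.$$
Since $(4b)^{1/p}\le8$, the ratio is at most $32\nu J=O(1+(\ln K)/p)$. ∎

*Discussion:* Each scale of packet length needs its own share of the channel, in case users with longer packets are present. At high SNR, multiplying the energy by a constant adds a negligible fraction to the capacity, so it cannot provide these shares. Unlike the harmonic algorithm, layered backoff relies on the signals arriving with aligned gains and phases, as they do in our model. Its constants have not been optimized.

## VII. Conclusions

We compared uncoordinated energy harvesting users on a GMAC with the centralized offline optimum, for long packets and unlimited batteries. For the total transmission time, any fixed ratio $c>1$ costs an energy factor of $(\gamma(c)+o(1))\ln K$, and a fixed energy factor $a$ gives a ratio of order $K^{1/\lfloor a\rfloor}$. For the average completion time, logarithmic extra energy gives a logarithmic ratio, and further energy does not improve this order.

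The constant factors in the last two results, and the lower-order term in the first, are not determined here. Short packets and finite batteries are also left open.

## References

[1] R. Vaze, "Competitive ratio analysis of online algorithms to minimize packet transmission time in energy harvesting communication system," *Proc. IEEE INFOCOM*, 2013; arXiv:1112.5557.

[2] J. Yang and S. Ulukus, "Optimal packet scheduling in an energy harvesting communication system," *IEEE Trans. Commun.*, 2012.

[3] J. Yang and S. Ulukus, "Optimal packet scheduling in a multiple access channel with energy harvesting transmitters," *J. Commun. Netw.*, 2012.

[4] S. Satpathi, R. Nagda, and R. Vaze, "Optimal offline and competitive online strategies for transmitter-receiver energy harvesting," arXiv:1412.2651.

[5] M. Rezaee, M. Mirmohseni, and M. R. Aref, "On optimal online algorithms for energy harvesting systems with continuous energy and data arrivals," arXiv:1701.05392.

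[6] R. Vaze and S. R. B. Pillai, "Online energy harvesting problem over an arbitrary directed acyclic graph network," arXiv:1908.10003.

[7] Y. Deshpande, S. R. B. Pillai, and B. K. Dey, "On the sum capacity of multiaccess block-fading channels with individual side information," *Proc. IEEE ITW*, 2011.

[8] H. A. Inan, D. Shaviv, and A. Özgür, "Capacity of the energy harvesting Gaussian MAC," arXiv:1608.05793.

[9] R. C. Yavas, V. Kostina, and M. Effros, "Gaussian multiple and random access in the finite blocklength regime," arXiv:2001.03867.

[10] K.-H. Ngo, A. Lancho, G. Durisi, and A. Graell i Amat, "Unsourced multiple access with random user activity," arXiv:2202.06365.

[11] J. Ravi and T. Koch, "Scaling laws for Gaussian random many-access channels," arXiv:2012.10350.

[12] G. De Marco, D. R. Kowalski, and G. Stachowiak, "Time and energy efficient contention resolution in asynchronous shared channels," arXiv:2209.14140.

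[13] M. A. Bender et al., "Contention resolution against an adversarial scheduler," arXiv:2611.09747.

[14] B. Kalyanasundaram and K. Pruhs, "Speed is as powerful as clairvoyance," *J. ACM*, 2000.

[15] N. Alon, A. Bar-Noy, N. Linial, and D. Peleg, "A lower bound for radio broadcast," *J. Comput. Syst. Sci.*, 1991.

[16] R. M. Metcalfe and D. R. Boggs, "Ethernet: Distributed packet switching for local computer networks," *Commun. ACM*, 1976.

[17] L. A. Hall, A. S. Schulz, D. B. Shmoys, and J. Wein, "Scheduling to minimize average completion time: Off-line and on-line approximation algorithms," *Math. Oper. Res.*, 1997.

[18] G. Bresler, A. Parekh, and D. N. C. Tse, "The approximate capacity of the many-to-one and one-to-many Gaussian interference channels," *IEEE Trans. Inf. Theory*, 2010.

[19] T. S. Han, "An information-spectrum approach to capacity theorems for the general multiple-access channel," *IEEE Trans. Inf. Theory*, 1998.
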